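# Under-Parameterized Quantum Spectral Clustering Learns Modularity, Not the Normalized Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational quantum spectral clustering maximizes the normalized-cut Rayleigh quotient of $M$ samples over a circuit with only $\mathrm{poly}\log M$ parameters. This work determines what such a circuit learns as $M\to\infty$. When its states are spread over the sample indices, none of them has appreciable overlap with the Fiedler vector. The trained score nevertheless recovers an eigenfunction, namely the leading eigenfunction of the modularity operator. At fixed gap and accuracy, the number of parameters required is the stable rank of that operator, up to a logarithmic factor. For a shallow hardware-efficient ansatz, gradient ascent from a random start becomes the power method for the same operator. On an explicit distribution that exact spectral clustering separates perfectly, the optimally trained circuit mislabels at least 45% of the data.

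## 1. Introduction

Two standard spectral methods split a weighted graph into two parts. The normalized cut [1] solves a generalized eigenproblem weighted by the degrees, whereas Newman's method [2] takes the leading eigenvector of the modularity matrix. They agree on regular graphs and can otherwise differ.

Kim, Park and Rhee [3] recently implemented the normalized cut for the quantum fidelity kernel. They store the trial vector in the amplitudes of a $\log_2M$-qubit state, optimize $\mathrm{poly}\log M$ circuit parameters, and label new points by the phase of a kernel score. Their simulations reach high accuracy with few parameters. A related support vector machine [4] also uses few parameters, and its behavior for large $M$ was examined numerically.

This success calls for an explanation. For randomly ordered samples, the signs of the Fiedler vector form an essentially random $M$-bit string, which a small circuit cannot store. We therefore ask which clustering the circuit computes when it cannot represent the eigenvector it is trained to find.

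Two effects decide the answer. The score depends only on a low-dimensional projection of the state, and a small circuit can control the direction of that projection. The same circuit cannot move appreciable probability between vertices of high and low degree, so the denominator of the Rayleigh quotient becomes constant. Making this precise gives three results.

- **Limit of the score and parameter complexity.** For every flat ansatz (Section 2) of sufficient Gaussian width, the optimal score recovers the leading modularity eigenfunction. A converse shows that the width threshold is sharp up to constants, at fixed gap and accuracy.
- **Analysis of the hardware-efficient circuit.** The Hadamard–CZ–$R_x$ ansatz is flat for all parameter values, up to depth $\frac14\log_2M$. At small depth, gradient ascent on it simulates the power method.
- **Separation from exact spectral clustering.** On a fidelity graph with two connected components, the optimal circuit cuts the larger component in half, for every fixed value of the normalized penalty weight.

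Section 2 sets up the model. Section 3 states the theorems and relates them to earlier work, Section 4 works out two examples, and Section 5 discusses the scope. The appendices contain the proofs.

## 2. Methods

### 2.1. Preliminaries and notation

Throughout, $C$ and $c$ denote positive absolute constants. Asymptotic notation refers to $M\to\infty$ with the data distribution and feature map fixed.

- **Fidelity graph**

  Let $x_0,\dots,x_{M-1}$ be i.i.d. with law $\mu$, where $M=2^m$. For an $n$-qubit feature map $\varphi$, write $\Phi(x)=|\varphi(x)\rangle\langle\varphi(x)|$ and $\rho=\mathbb E\Phi$. The kernel is $\kappa(x,y)=\operatorname{tr}\Phi(x)\Phi(y)$. Set
  $$A_{ij}=\kappa(x_i,x_j),\qquad \mathbf d=A\mathbf 1,\qquad D=\operatorname{diag}\mathbf d,\qquad \mathrm{vol}=\mathbf 1^TA\mathbf 1 .$$

- **Modularity operator**

  Let $K$ be the integral operator of $\kappa$ on $L^2(\mu)$, with degree function $d=K1$ and mean degree $\bar d=\operatorname{tr}\rho^2$. With $P$ the projection onto mean-zero functions, define
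  $$B_\gamma=P\big(K-\gamma\,d\otimes d/\bar d\big)P,\qquad\gamma\ge0 .$$
  The operator $B_1=K-d\otimes d/\bar d$ is positive semidefinite. It is the population form of the modularity matrix $A-\mathbf d\mathbf d^T/\mathrm{vol}$, and $\gamma$ is the resolution parameter of [5].

  The range of $B_\gamma$ lies in the finite-dimensional space of functions $\operatorname{tr}[O(\Phi(x)-\rho)]$ with $O$ Hermitian. Let $f_1,\dots,f_r$ be a real orthonormal eigenbasis of this space, with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. We assume $\lambda_1>0$ and put $\lambda_2=0$ if $r=1$. The relative gap and the stable rank are
  $$\Delta=1-\lambda_2/\lambda_1,\qquad \nu^2=\sum_k\lambda_k^2/\lambda_1^2 .$$

- **Flat ansatz and Gaussian width**

  An ansatz is a data-independent $m$-qubit circuit made of fixed gates and $p\ge1$ Pauli rotations, each with its own angle. Let $T\subset\mathbb C^M$ consist of its output states $\alpha(\theta)$, multiplied by all global phases. Its width is
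  $$w=\mathbb E\max_{\alpha\in T}|g^T\alpha|\ \ge\ \tfrac12,\qquad g\sim N(0,I_M).$$
  We call the ansatz *flat* if $p\le M^{o(1)}$ and, for some constant $c_0>0$ and all large $M$,
  $$\eta:=\max_{\alpha\in T}\max\big\{\|\alpha\|_\infty,\ |\mathbf 1^T\alpha|/\sqrt M\big\}\le M^{-c_0}.$$

- **Layered circuit**

  Starting from $|0\rangle^{\otimes m}$, layer $\ell=1,\dots,L$ applies $H^{\otimes m}$, then $\prod_{j<m}CZ_{j,j+1}$, then $R_x(\theta_{\ell j})=e^{-\mathrm i\theta_{\ell j}X/2}$ on each qubit $j$. This is circuit 9 of [6], which has the layer structure used in the simulations of [3]. A position $(\ell,j)$ is *interior* if $\ell<j\le m-\ell$.

### 2.2. Objective function and scores

Writing the penalty weight of [3] as $\xi=\gamma/\mathrm{vol}$, the objective and score of that paper are
$$\mathcal J_\gamma(\alpha)=\frac{\alpha^\dagger A\alpha-\gamma|\mathbf d^T\alpha|^2/\mathrm{vol}}{\alpha^\dagger D\alpha},\qquad s_\alpha(x)=\sum_i\alpha_i\kappa(x_i,x).$$
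For $\gamma\ge1$, the maximum over all of $\mathbb C^M$ is attained at the Fiedler vector $v$, the second eigenvector of $D^{-1}A$.

The choice $\gamma=1$ sends the trivial eigenvalue exactly to zero. The numerator then ignores multiples of $\mathbf 1$, so we remove that component from the score as well:
$$\tilde s_\alpha=s_{\alpha-(\mathbf d^T\alpha/\mathrm{vol})\mathbf 1}.$$
This equals $s_\alpha$ whenever the penalty vanishes. Theorem 3 treats the unmodified score.

Scores are complex, and labels come from thresholding their phase. We threshold along the principal axis, so that the label of $x$ is the sign of
$$u_\alpha(x)=\operatorname{Re}\big(e^{-\mathrm i\phi}\tilde s_\alpha(x)\big),$$
where $\phi$ maximizes the $L^2(\mu)$ norm of this function.

## 3. Theoretical Analysis

### 3.1. Limit of the Score and Parameter Complexity

The first result concerns global optimization over an arbitrary flat ansatz. Angles are measured in $L^2(\mu)$.

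**Theorem 1** (Modularity limit and its threshold). *Let $\gamma=1$, $\Delta>0$ and $\varepsilon\in(0,1)$, and let the ansatz be flat. For all sufficiently large $M$, each of the following holds with probability at least $1-\varepsilon$.*

*(a) Every $\alpha\in T$ satisfies*
$$\frac{|\alpha^\dagger Dv|^2}{(\alpha^\dagger D\alpha)(v^\dagger Dv)}\le M^{-1+o(1)} .$$

*(b) If $w\ge C(\varepsilon\Delta)^{-8}\nu$, every maximizer $\alpha$ of $\mathcal J_1$ on $T$ satisfies $\sin\angle(u_\alpha,f_1)\le\varepsilon$.*

*(c) If $w\le c\,\varepsilon^2\nu$, every $\alpha\in T$ satisfies $|\cos\angle(u_\alpha,f_1)|\le\varepsilon$.*

The population equation of the normalized cut is $B_1f=\lambda\,d\cdot f$. Part (b) says that the circuit solves $B_1f=\lambda f$ instead. By Markov's inequality, its labels agree with $\pm\operatorname{sign}f_1$ outside a set of measure at most $\mu(|f_1|<\tau)+2\varepsilon^2/\tau^2$, for any $\tau>0$.

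The next proposition converts width into a parameter count and verifies flatness.

**Proposition 2.** *Every ansatz has $w^2\le Cp\ln(2p)$. The layered circuit with $L\le m/4$ has the following properties.*

*(a) For every $\theta$ and every product state $\beta$,*
$$|\langle\beta|\alpha(\theta)\rangle|^2\le2^{L-\lfloor m/2\rfloor},\qquad|\mathbf 1^T\alpha(\theta)|\le2^{L/2}.$$
*In particular, the circuit is flat.*

*(b) If any $p$ interior angles are trained and the others are frozen, then $w^2\ge cp$. If all angles are trained, then $w^2\ge cmL$.*

At fixed $\varepsilon$ and $\Delta$, therefore, $O(\nu^2)$ trainable angles suffice, and every flat ansatz needs $\Omega(\nu^2/\ln(2\nu^2))$. Neither $M$ nor the feature dimension $4^n$ appears in these counts.

For other penalty weights, we identify the whole complex score.

**Theorem 3** (Unmodified score and general penalty). *Fix $\gamma\ge0$, and suppose that $B_\gamma$ has $\lambda_1>\lambda_2>0$. Let the ansatz be flat, with $w\to\infty$ and $\max_T|\mathbf 1^T\alpha|=o(w)$. With probability $1-o(1)$, every maximizer of $\mathcal J_\gamma$ on $T$ satisfies, uniformly in $x$,*
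$$s_\alpha=a\,e^{\mathrm i\phi}\big(Kf_1+\mathrm i\,Kg+o(1)\big).$$
*Here $a\ge w/2$, and $g$ is a real function in the $\lambda_2$-eigenspace with $\|g\|\le1$. The hypotheses on the ansatz hold for the fully trained layered circuit whenever $1\le L\le\log_2m$.*

The function $Kf_1$ is what the scoring rule returns when it is given the modularity eigenfunction itself. Thus the penalty weight acts as a resolution parameter.

A global maximizer may be hard to find. On the shallow layered circuit, gradient ascent already reaches the modularity eigenfunction.

**Theorem 4** (Gradient ascent is the power method). *Let $\gamma=1$, and train all $p=mL$ angles of the layered circuit with $L\le m^{1/4}$. Fix $h>0$, draw $\theta^0$ uniformly from $[0,2\pi)^p$, and iterate*
$$\theta^{t+1}=\theta^t+\frac{4hM\bar d}{p}\,\nabla_\theta\mathcal J_1(\alpha(\theta^t)).$$
*For every fixed $t$, the score $\tilde s_{\alpha(\theta^t)}$ converges in distribution in $L^2(\mu)$ to*
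$$\sum_k\lambda_k(1+h\lambda_k)^t\,\omega_kf_k ,$$
*where the $\omega_k$ are independent standard complex Gaussians. In particular, if $\Delta>0$, $h=1/\lambda_1$ and $t\ge C\Delta^{-1}\ln(2\nu/\varepsilon)$, then $\sin\angle(u_{\alpha(\theta^t)},f_1)\le\varepsilon$ with probability at least $1-\varepsilon$ for all large $M$.*

### 3.2. Comparison with Earlier Approximation Results

Table 1 places these statements next to the closest earlier work.

(i) **Variational eigensolvers.** The runtime estimate of [3] uses a convergence rate for the unrestricted Rayleigh quotient. Convergence theorems for parameterized eigensolvers require over-parameterization [7], and shallow circuits can have many poor local optima [8]. Our setting is far from over-parameterized, since even the global optimum has vanishing overlap with the target. The guarantees concern the score alone. Theorem 4 uses the linearization familiar from quantum neural tangent kernels [9, 10].

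(ii) **Randomized linear algebra.** Randomized range finding [11] and compressive spectral clustering [12] also extract spectral information from random vectors. They work with linear spans and polynomial filters, and they approximate the eigenproblem they are given. Here the trial set is nonlinear, and the restriction changes the eigenproblem.

(iii) **Random images of sets.** The geometric step adapts Milman's proof of Dvoretzky's theorem [13] to a complex set under a real random matrix. Its image need not be round, which is why $g$ appears in Theorem 3. Bartl and Mendelson [14] bound the distortion of matrices with independent columns up to constants and logarithms, whereas locating a maximizer requires the shape of the image to leading order. We obtain that shape by combining the Gibbs-measure interpolation of Talagrand [15], refined by Sharma [16], with the coupling method of Chernozhukov, Chetverikov and Kato [17].

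**Table 1.** What is recovered in each regime.

| Regime | Parameters | Overlap with $v$ | Eigenproblem solved |
|---|---|---|---|
| Unrestricted objective [1, 3] | $\Theta(M)$ | $1$ | Normalized cut |
| Flat ansatz, $w\gg\nu$ | $O(\nu^2)$ suffice | $\to0$ | Modularity |
| Flat ansatz, $w\ll\nu$ | Forced when $p\ln(2p)\ll\nu^2$ | $\to0$ | Score nearly orthogonal to $f_1$ |

## 4. Results

We apply the theorems to two distributions whose spectra can be computed exactly.

**A case of success.** Let $\varphi(x)$ be Haar-random in one of two orthogonal subspaces of dimension $N=2^{n-1}\ge2$, each chosen with probability $1/2$. The degree is constant, and $f_1=\pm1$ indicates the subspace, with $\lambda_1=1/(2N)$. The Haar second-moment formula gives $2(N^2-1)$ further eigenvalues, each equal to $1/(2N(N+1))$. Hence
$$\Delta=\frac N{N+1},\qquad\nu^2=1+2\,\frac{N-1}{N+1}<3 .$$
Once $M$ is large enough, a number of trainable angles depending only on the target error recovers the clusters. That number is the same for every $n$.

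**A case of failure.** Encode three features by single-qubit $R_y$ rotations, so that $\kappa(x,y)=\prod_j\cos^2\frac{x_j-y_j}2$. Let $\mu$ give mass $9/40$ to each point of
$$\mathcal C_1=\{0\}\times\{0,2\pi/3\}\times\{0,\pi/2\},$$
and mass $1/10$ to $\mathcal C_2=\{(\pi,0,0)\}$. These sets are the two connected components of the graph. Once all five points have been sampled, exact spectral clustering makes no errors.

Let $\sigma_2$ and $\sigma_3$ equal $\pm1$ on $\mathcal C_1$ according to the second and third feature, and $0$ on $\mathcal C_2$. On $\mathcal C_1$,
$$K=\frac9{40}\begin{pmatrix}1&1/4\\1/4&1\end{pmatrix}\otimes\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$
The functions $\sigma_2$, $\sigma_3$ and $\sigma_2\sigma_3$ are eigenfunctions of $K$ orthogonal to $1$ and $d$. They are therefore eigenfunctions of every $B_\gamma$, with eigenvalues $81/320$, $45/320$ and $27/320$.

The remaining eigenfunction is the centered indicator of $\mathcal C_1$. Dropping the penalty bounds its eigenvalue by
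$$\frac9{100}\Big(\frac{15}{32}+1\Big)=\frac{42.3}{320}<\frac{45}{320}.$$

Now fix any $\gamma\ge0$ and use the layered circuit with $L\le\log_2m$. By Theorem 3, the optimal score is asymptotically proportional to $81\sigma_2+45\,\mathrm i\,b\,\sigma_3$ for some $b\in[-1,1]$. Opposite corners of the single component $\mathcal C_1$ thus receive asymptotically antipodal phases. Thresholding along the principal axis cuts $\mathcal C_1$ in half and mislabels at least 45% of the distribution. By Theorem 4, gradient ascent produces the same split.

## 5. Conclusions

We identified the clustering computed by a flat, under-parameterized circuit in the framework of [3]. The circuit does not approximate the Fiedler vector, and the degree normalization disappears from its objective. Its score recovers the modularity eigenfunction, with a parameter count set by the stable rank.

The same analysis bears on the sampling cost. The adjacency circuit of [3] accepts with probability $\alpha^\dagger A\alpha/M$. Under the hypotheses of Theorem 3 this is at most $M^{-1+o(1)}$ for every parameter value (Appendix D). About $M^{1-o(1)}$ shots are therefore needed to see a single acceptance.

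Several limitations remain. The theorems assume randomly ordered data and exact expectation values. They are asymptotic and do not cover the simulations in [3], where $M\le128$. The penalty weight is $\xi=\gamma/\mathrm{vol}$ with $\gamma$ fixed, and we have not treated the hard-constraint regime $\gamma\to\infty$. Theorem 4 covers any fixed number of steps but not the long-time dynamics. Finally, it would be interesting to describe the passage from modularity to the normalized cut as $p$ grows to order $M$.

## Appendix A. The layered circuit

In the appendices we use Gaussian concentration and the inequalities of Hoeffding, Dudley, Sudakov and Chevet, as stated in [13].

Let $U_\ell$ denote the first $\ell$ layers. The Hermitian involution $S_k^\ell=U_\ell Z_kU_\ell^\dagger$ stabilizes $U_\ell|0\rangle^{\otimes m}$. It is supported on the sites within distance $\ell$ of $k$ and depends only on the angles at those sites. Put $\sigma(t)=R_x(t)ZR_x(t)^\dagger=Z\cos t-Y\sin t$. Call two positions *near* if their sites differ by at most $2L$.

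**Lemma 5.** *Let $m\ge2L$.*

*(a) If $j+\ell\le m$, then $S^\ell_{j+\ell}=\sigma(\theta_{\ell j})_j\otimes O$, with $O$ supported to the right of $j$. If $j-\ell\ge1$, the mirror statement holds for $S^\ell_{j-\ell}$.*

*(b) Suppose a set $\mathcal I$ of positions has an element that is near no other element. Then $\alpha(\theta)\perp\alpha(\theta+\pi1_{\mathcal I})$ for all $\theta$.*

*Proof.* (a) We follow the leftmost tensor factor through the layers. Initially it is $Z$. If it lies in $\operatorname{span}(Y,Z)$, the Hadamard gate moves it into $\operatorname{span}(X,Y)$. The $CZ$ gate on its left then attaches a factor $Z$ to the next site, and the other $CZ$ gates leave that new factor unchanged. The rotation turns it into $\sigma(\cdot)\in\operatorname{span}(Y,Z)$. Induction proves the claim.

(b) Let $(\ell,j)$ be the isolated element. Since $m\ge2L$, we may assume by symmetry that $j+\ell\le m$. Adding $\pi$ to $\theta_{\ell j}$ changes the sign of $S^\ell_{j+\ell}$, and hence of $S^L_{j+\ell}$. The other shifted angles do not enter $S^L_{j+\ell}$. The two states thus lie in opposite eigenspaces of one involution. ∎

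*Proof of Proposition 2.* For any ansatz, $\|\alpha(\theta)-\alpha(\theta')\|\le\frac12\|\theta-\theta'\|_1$. Hence, for $\delta\le1$,
$$T\text{ has a }\delta\text{-net of size at most }(Cp/\delta)^{p+1}.\tag{1}$$
Dudley's inequality gives $w^2\le Cp\ln(2p)$.

(a) We contract the circuit in the space direction, as is done for the self-dual kicked Ising chain [18]. Since $HR_x=R_zH$, the circuit consists of $L$ Hadamard layers, each followed by diagonal gates, and a final layer of $R_x$ gates.

Insert a computational basis after each Hadamard layer, and group the $L$ inserted bits of qubit $j$ into $y_j\in\{0,1\}^L$. The $CZ$ gates between qubits $j$ and $j+1$ contribute $(-1)^{y_j\cdot y_{j+1}}$, which is an entry of $2^{L/2}H^{\otimes L}$. Every other factor involves a single $y_j$. Including the normalization $2^{-mL/2}$ of the Hadamard gates, we obtain
$$\langle\beta|\alpha(\theta)\rangle=2^{L/2}\,\langle+|^{\otimes L}E_mH^{\otimes L}E_{m-1}\cdots H^{\otimes L}E_1|+\rangle^{\otimes L}.$$
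Here $E_j$ is a diagonal unitary times $I\otimes\operatorname{diag}(b_j)$, where $b_j=\langle\beta_j|R_x(\theta_{Lj})$ is a unit vector in $\mathbb C^2$. Consequently
$$\|E_{j+1}H^{\otimes L}E_j\|\le\|\operatorname{diag}(b_{j+1})H\operatorname{diag}(b_j)\|_F=2^{-1/2}.$$
Applying this to $\lfloor m/2\rfloor$ disjoint pairs gives the first bound. For $\beta=|+\rangle^{\otimes m}$, every $E_j$ has norm $2^{-1/2}$, which gives the second.

(b) Give each trained angle a value in $\{0,\pi/2\}$. For two different choices $\theta$ and $\theta'$, let $\ell$ be the last layer in which they differ, say at site $j$. Later layers do not affect the overlap of the two states.

By Lemma 5(a), $S^\ell_{j+\ell}(\theta)$ and $S^\ell_{j-\ell}(\theta')$ meet only at site $j$, where they anticommute. The first therefore has expectation zero in the state stabilized by the second. It follows that $|\langle\alpha(\theta)|\alpha(\theta')\rangle|^2\le1/2$.

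We obtain $2^p$ points of $T$ at mutual distance at least $(2-\sqrt2)^{1/2}$. For independent standard Gaussian vectors $g,g'$, Sudakov's inequality yields
$$c\sqrt p\le\mathbb E\max_T\big(g^T\operatorname{Re}\alpha+g'^T\operatorname{Im}\alpha\big)\le2w .$$
Finally, there are $L(m-L-1)\ge mL/2$ interior positions. ∎

## Appendix B. Reduction to a Gaussian model

Let $F$ be the $r\times M$ matrix with $F_{ki}=f_k(x_i)$. Its columns are i.i.d., bounded and centered, with identity covariance. Write $\Lambda=\operatorname{diag}(\lambda_k)$ and $q(z)=z^\dagger\Lambda z$.

With $\Psi_k=\mathbb E[f_k\Phi]$, we have $\Phi-\rho=\sum_kf_k\Psi_k$ almost surely. Thus
$$W:=\sum_i\alpha_i\Phi(x_i)=W_0+(\mathbf 1^T\alpha)\rho,\qquad W_0=\sum_k(F\alpha)_k\Psi_k .$$
Let $\hat\rho=M^{-1}\sum_i\Phi(x_i)$. Put $Q=I-\gamma\Pi_\rho$ and $\hat Q=I-\gamma\Pi_{\hat\rho}$, where $\Pi_O$ is the Hilbert–Schmidt projection onto the line through $O$. Denote the numerator of $\mathcal J_\gamma$ by $\mathcal N$. Direct substitution gives
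$$\mathcal N=\langle W,\hat QW\rangle,\qquad\langle W_0,QW_0\rangle=q(F\alpha),\qquad s_\alpha=\sum_k(F\alpha)_kKf_k+(\mathbf 1^T\alpha)\,d.\tag{2}$$
For $\gamma=1$ we also have $\tilde s_\alpha=\langle\Phi,\hat QW\rangle$ and $\langle\Phi,Q\Psi_k\rangle=\lambda_kf_k$.

Call a quantity *negligible* if, for some $c'>0$, it is at most $M^{-c'}$ in absolute value on all of $T$, with probability $1-o(1)$.

**Lemma 6.** *For a flat ansatz, $\max_T\|F\alpha\|\le M^{o(1)}$ with probability $1-o(1)$, and $\alpha^\dagger D\alpha/M-\bar d$ is negligible. If $\gamma=1$, then*
$$\mathcal N-q(F\alpha)\qquad\text{and}\qquad\Big\|\tilde s_\alpha-\sum_k\lambda_k(F\alpha)_kf_k\Big\|$$
*are negligible as well.*

*Proof.* By (1), $T$ has a $1/M$-net $T_0\subset T$ with $\ln|T_0|\le M^{o(1)}$. We use Hoeffding's inequality, the bound $\sum_i|\alpha_i|^4\le\eta^2$, and a union bound over $T_0$. With probability $1-o(1)$,
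$$\|F\alpha\|\le M^{o(1)},\qquad\Big|\sum_i|\alpha_i|^2d(x_i)-\bar d\Big|\le\eta M^{o(1)},\qquad\|\hat\rho-\rho\|\le M^{-1/2+o(1)}.$$
Passing from $T_0$ to $T$ costs $O(M^{-1/2})$. The claim on the denominator follows because $D_{ii}/M=\langle\hat\rho,\Phi(x_i)\rangle$.

For $\gamma=1$, the operators $Q$ and $\hat Q$ are projections, and $\hat Q\hat\rho=0$. Therefore
$$\hat QW-QW_0=(\hat Q-Q)W_0+(\mathbf 1^T\alpha)\,\hat Q(\rho-\hat\rho).$$
This has norm at most $\eta M^{o(1)}$, which proves both remaining claims. ∎

Let $G$ be a real $r\times M$ matrix with independent standard Gaussian entries.

**Lemma 7.** *For a flat ansatz, the data and $G$ can be coupled so that the Hausdorff distance between $FT$ and $GT$ tends to zero in probability.*

*Proof.* We may replace $T$ by $T_0$, which moves each set by $O_P(M^{-1/2})$. As in Lemma 6, both sets lie in a fixed ball of radius $M^{o(1)}$ with probability $1-o(1)$. Set $\delta=1/\ln M$, and choose a $\delta$-net $y_1,\dots,y_J$ of this ball. Since $r$ is fixed, $J\le M^{o(1)}$.

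For a real $r\times M$ matrix $Y$, define
$$V_j(Y)=-\frac1\beta\ln\sum_{\alpha\in T_0}\exp\Big(-\beta\sqrt{\|Y\alpha-y_j\|^2+\delta^2}\Big),\qquad\beta=\frac{\ln|T_0|}\delta .$$
Then $|V_j(Y)-\operatorname{dist}(y_j,YT_0)|\le\delta$. If $\|V(F)-V(G)\|\le2\delta$, the distance functions of the two sets agree within $6\delta$ on the ball, so their Hausdorff distance is at most $6\delta$.

Strassen's theorem [19] gives such a coupling, with probability $1-o(1)$, provided that
$$\Pr[V(F)\in\mathcal E]\le\Pr[V(G)\in\mathcal E^{2\delta}]+o(1)\tag{3}$$
uniformly over closed sets $\mathcal E\subset\mathbb R^J$. Here $\mathcal E^{2\delta}$ is the closed $2\delta$-neighborhood.

Convolve $1_{\mathcal E^\delta}$ with a smooth product density supported in the ball of radius $\delta$. The result $\chi$ satisfies $1_{\mathcal E}\le\chi\le1_{\mathcal E^{2\delta}}$, and its partial derivatives of order at most three are bounded by $C(\sqrt J/\delta)^3$. It remains to compare $\mathbb E\Theta(F)$ and $\mathbb E\Theta(G)$ for $\Theta=\chi\circ V$.

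Let $\langle\cdot\rangle_j$ be the average over $T_0$ with weights proportional to the summands in $V_j$. Each differentiation in the column $Y_i$ produces one factor bounded by $|\alpha_i|$. The chain rule and Hölder's inequality give
$$\|\nabla_i^3\Theta(Y)\|\le M^{o(1)}R_i(Y),\qquad R_i=\sum_j\langle|\alpha_i|^3\rangle_j,\qquad\sum_iR_i\le J\eta .$$
Moving $Y_i$ by a vector $e$ changes each normalized weight, and hence $R_i$, by a factor of at most $\exp(2\beta\eta\|e\|)$.

Take $F$ and $G$ independent, and interpolate by $Y(t)=F\sin t+G\cos t$. Then
$$\frac d{dt}\mathbb E\Theta(Y)=\sum_i\mathbb E\big[\nabla_i\Theta(Y)\cdot\dot Y_i\big],\qquad\mathbb E\dot Y_i=0,\qquad\mathbb E\,\dot Y_iY_i^T=0 .$$
Expand $\nabla_i\Theta$ around $Y_i=0$. The constant and linear terms contribute zero, by independence of the columns. With $\Gamma=\max_i(\|F_i\|+\|G_i\|)$, the remainders sum to at most
$$M^{o(1)}J\eta\;\mathbb E\big[\Gamma^3e^{2\beta\eta\Gamma}\big]\le\eta M^{o(1)}.$$
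The last step holds because $\beta\eta\le M^{-c_0+o(1)}$, while $\Gamma$ is $O(\sqrt{\ln M})$ with Gaussian tails. Integrating over $t\in[0,\pi/2]$ proves (3). ∎

## Appendix C. Proof of Theorem 1

We normalize $\lambda_1=1$. The two lemmas below hold with constants independent of the number of rows of $G$. The first is a standard chaos estimate.

**Lemma 8.** *For every diagonal matrix $E\ge0$,*
$$\mathbb E\max_{z\in GT}|z^\dagger Ez-\operatorname{tr}E|\le C\big(\|E\|_Fw+\|E\|w^2\big).$$

*Proof.* For a real set $\mathcal S$, write $\operatorname{rad}\mathcal S=\sup_{y\in\mathcal S}\|y\|$ and $w(\mathcal S)=\mathbb E\sup_{y\in\mathcal S}g^Ty$. The set $T_{\mathbb R}=\operatorname{Re}T=\operatorname{Im}T$ is symmetric, lies in the unit ball, and has width $w$. Chevet's inequality gives
$$\mathbb E\sup_{y\in\mathcal S,\,x\in T_{\mathbb R}}y^TGx\le C\big(w\operatorname{rad}\mathcal S+w(\mathcal S)\big).$$

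Split $z$ into real and imaginary parts, symmetrize with an independent copy $G'$, and rotate the pair $(G,G')$ by $\pi/4$. This bounds the left side of the lemma by $4\,\mathbb E\sup_{x\in T_{\mathbb R}}|(EG'x)^TGx|$.

Apply Chevet's inequality conditionally on $G'$, with $\mathcal S=EG'T_{\mathbb R}$. We have $\mathbb Ew(\mathcal S)=w\,\mathbb E\|Eg\|\le w\|E\|_F$. A second application gives $\mathbb E\operatorname{rad}\mathcal S\le C(\|E\|w+\|E\|_F)$. ∎

**Lemma 9.** *Let $\Lambda\ge0$, $0<\delta\le1/100$ and $w\ge C\delta^{-4}\nu$. Put $k=\lfloor c\delta^3w^2\rfloor\ge2$. If necessary, append independent Gaussian rows to $G$, with eigenvalue zero, until it has at least $k$ rows. The following holds with probability at least $1-3\delta$.*

*For every $z\in GT$ with $q(z)\ge\max_{GT}q-\delta w^2$, there is $y\in\mathbb C^k$ such that*
$$\|y\|\le2w,\qquad\|z_{\le k}-y\|\le\delta w,\qquad\|\Lambda z_{>k}\|\le\delta w .$$
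*Moreover, $a=\max_\phi\|\operatorname{Re}(e^{-\mathrm i\phi}y)\|$ satisfies $a\ge\max\{|y_1|,\,0.6w\}$ and*
$$\Delta\,(a^2-|y_1|^2)+\sum_{j\ge2}(\lambda_2-\lambda_j)|y_j|^2\le11\delta w^2.\tag{4}$$

*Proof.* We first control the coordinates beyond $k$. We have $\|\Lambda_{>k}\|\le\nu/\sqrt{k+1}\le C\delta^{-3/2}\nu/w$. Lemma 8, applied to $\Lambda_{>k}$ and to $\Lambda_{>k}^2$, gives
$$\mathbb E\max_{GT}|q(z_{>k})-\operatorname{tr}\Lambda_{>k}|\le C\delta^{-3/2}\nu w,\qquad\mathbb E\max_{GT}\|\Lambda z_{>k}\|^2\le C\delta^{-3}\nu^2 .$$
By Markov's inequality, these maxima are at most $\delta w^2$ and $\delta^2w^2$ with probability at least $1-2\delta$.

Next, let $\mathcal K\subset\mathbb C^k$ be the convex hull of $(GT)_{\le k}$, with support function $h(e)=\max_{z\in\mathcal K}\operatorname{Re}(e^\dagger z)$. The mean $\bar h=\mathbb Eh$ is the support function of a deterministic compact convex set $\bar{\mathcal K}$. This set is invariant under global phases and real orthogonal maps. For unit $e$ we have $\bar h(e)\le(\|\operatorname{Re}e\|+\|\operatorname{Im}e\|)w\le\sqrt2w$, and $\bar h(e_1)=w$.

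For unit $e$, the function $h(e)$ is $1$-Lipschitz in $G$. Hence $|h-\bar h|\le\delta w/8$ on a $\delta/8$-net of the unit sphere, except with probability
$$2(24/\delta)^{2k}\exp(-\delta^2w^2/128)\le\delta .$$
On this event $\mathcal K$ has radius at most $(\sqrt2+\delta/8)w/(1-\delta/8)\le2w$. It follows that $|h-\bar h|\le\delta w$ on the whole sphere, so $\mathcal K$ and $\bar{\mathcal K}$ are within Hausdorff distance $\delta w$.

Now let $z$ be as in the statement. The tail bound and the convexity of $q$ give $q(z_{\le k})\ge\max_{\mathcal K}q-3\delta w^2$. Choose $y\in\bar{\mathcal K}$ within $\delta w$ of $z_{\le k}$. Since $q$ is $4w$-Lipschitz on the ball of radius $2w$,
$$q(y)\ge\max_{\bar{\mathcal K}}q-11\delta w^2 .$$

At the phase defining $a$, the real and imaginary parts of $y$ are orthogonal, with lengths $a$ and $b\le a$. By invariance, $ae_1+\mathrm ibe_2\in\bar{\mathcal K}$. Thus $a^2+\lambda_2b^2-q(y)\le11\delta w^2$. Substituting $b^2=\|y\|^2-a^2$ gives (4).

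Finally, $\bar h(e_1)=w$ implies $\max_{\bar{\mathcal K}}q\ge w^2$. Hence $2a^2\ge q(y)\ge(1-11\delta)w^2$. ∎

*Proof of Theorem 1.* (a) Lemma 6 gives $\mathcal J_1\le M^{-1+o(1)}$ on $T$. The numerator is positive semidefinite, so expansion in a $D$-orthonormal eigenbasis bounds the overlap by $\mathcal J_1(\alpha)/\mathcal J_1(v)$. Test $\mathcal J_1$ on the vector $(f_1(x_i))_i$. The law of large numbers and the bound $D\le MI$ show that $\mathcal J_1(v)$ stays bounded away from zero with probability $1-o(1)$.

(b) Take $\delta=c(\varepsilon\Delta)^2$. By Lemma 6, a maximizer $\alpha$ of $\mathcal J_1$ maximizes $q(F\alpha)$ up to a negligible error. Lemma 7 provides $z\in GT$ within $o_P(1)$ of $F\alpha$. Since $GT$ has radius $O_P(w)$, we get $q(z)\ge\max_{GT}q-o_P(w^2)$. Lemma 9 then supplies $y$ with
$$\Big\|\tilde s_\alpha-\sum_j\lambda_jy_jf_j\Big\|\le3\delta w .$$

Let $\phi$ be the phase defining $u_\alpha$, and put $y'=\operatorname{Re}(e^{-\mathrm i\phi}y)$. Comparing $\phi$ with the phase of $y_1$ gives
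$$\|u_\alpha\|\ge|y_1|-3\delta w,\qquad\|\Lambda y'\|\ge|y_1|-6\delta w .$$
By (4), the first bound is at least $w/2$. On the other hand, $\|\Lambda y'\|^2\le a^2-\Delta\sum_{j\ge2}y_j'^2$. Together with (4), this yields
$$\sum_{j\ge2}y_j'^2\le C\delta w^2/\Delta^2 .$$
The part of $u_\alpha$ orthogonal to $f_1$ therefore has norm at most $C\sqrt\delta\,w/\Delta\le\varepsilon w/2$.

(c) We have $\mathbb E\max_{GT}|z_1|=w$. Lemma 8 with $E=\Lambda^2$ gives
$$\mathbb E\max_{GT}\big|\|\Lambda z\|^2-\nu^2\big|\le C(\nu w+w^2).$$
By Markov's inequality, with probability at least $1-\varepsilon/2$, every $z\in GT$ has $|z_1|\le4w/\varepsilon$ and $\|\Lambda z\|^2\ge\nu^2/2$. Lemmas 6 and 7 transfer these bounds to $\tilde s_\alpha$. Since $\|u_\alpha\|^2\ge\|\tilde s_\alpha\|^2/2$, the cosine is at most $8w/(\varepsilon\nu)+o_P(1)$ in absolute value. This proves (c) for a small enough $c$. ∎

## Appendix D. Proof of Theorem 3

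By Lemma 7, $\max_T\|F\alpha\|=O_P(w)$. Since $\mathbf 1^T\alpha=o(w)$, it follows that $\alpha^\dagger A\alpha=\|W\|^2=O_P(w^2)$. As $w\le M^{o(1)}$, this is the bound used in Section 5.

Equation (2) gives $\mathcal N=q(F\alpha)+o_P(w^2)$ uniformly on $T$. By Lemmas 6 and 7, each maximizer of $\mathcal J_\gamma$ has $F\alpha$ within $o_P(1)$ of some $z\in GT$ with $q(z)\ge\max_{GT}q-o_P(w^2)$.

Let $q^+$ be obtained from $q$ by replacing negative eigenvalues with zero. Apply Lemma 9 to $q^+$, with $\delta\to0$ slowly enough that its hypotheses hold, $k\ge r$, and $\delta w^2$ exceeds the errors in question. Because $\lambda_2>0$, inequality (4) shows that the maximizer of $q^+$ has coordinates $o(w)$ in all negative directions. Hence $\max q\ge\max q^+-o(w^2)$. Since $q\le q^+$, the point $z$ also maximizes $q^+$ up to $o(w^2)$.

Apply Lemma 9 once more, now to $z$, and rotate the phase so that $y_1\ge0$. By (4),
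$$y_1=a-o(w),\qquad\sum_{j\ge2}(\operatorname{Re}y_j)^2\le a^2-y_1^2=o(w^2).$$
Also $y_j=o(w)$ whenever $\lambda_j<\lambda_2$, and $\|\operatorname{Im}y\|\le a$. Set $g=a^{-1}\sum_{j:\lambda_j=\lambda_2}(\operatorname{Im}y_j)f_j$. The last identity in (2) then gives the stated score.

For the layered circuit with $L\le\log_2m$, Proposition 2 gives $w\to\infty$ and $|\mathbf 1^T\alpha|^2/w^2\le C2^L/(mL)\to0$. ∎

## Appendix E. Proof of Theorem 4

Write $z(\theta)=F\alpha(\theta)$, and let $a,b$ range over positions. Then $\partial_a\alpha(\theta)=\frac12\alpha(\theta+\pi e_a)$. Each position is near at most $N_L=L(4L+1)$ positions. The assumption $L\le m^{1/4}$ ensures that $N_L^2\ln p=o(p)$.

1. **Removing the denominator.** The errors $\mathcal N-q(F\alpha)$ and $\alpha^\dagger D\alpha/M-\bar d$ are Hermitian forms in the unit vector $\alpha$. By the parameter-shift rule, each partial derivative of such a form is half the difference of two of its values. Lemma 6 therefore shows that $M\bar d\,\nabla\mathcal J_1-\nabla q(z)$ is negligible.

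2. **Bounding the second derivative.** For unit vectors $\mathbf u,\mathbf v\in\mathbb R^p$,
$$\partial_{\mathbf u}\partial_{\mathbf v}\alpha=\frac14\sum_{a,b}\mathbf u_a\mathbf v_b\,\alpha(\theta+\pi e_a+\pi e_b).$$
The near pairs contribute norm at most $N_L$ to the sum.

   Consider two pairs $(a,b)$ and $(a',b')$, neither of which is a near pair. A shift by $2\pi$ only changes the sign of the state, so Lemma 5(b) applies to their symmetric difference. The two states are orthogonal unless each of $a'$ and $b'$ is near $a$ or $b$. The Gram matrix of these terms thus has norm at most $4N_L^2$, and so $\|\partial_{\mathbf u}\partial_{\mathbf v}\alpha\|\le N_L$.

   These vectors depend on $3p$ bounded parameters, with Lipschitz constant polynomial in $p$. Hoeffding's and Dudley's inequalities give
$$\sup_{\theta,\mathbf u,\mathbf v}\|\partial_{\mathbf u}\partial_{\mathbf v}z\|=O_P\big(N_L\sqrt{p\ln p}\big)=o_P(p).\tag{5}$$

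3. **Describing the initial point.** Let $\alpha^a=\alpha(\theta^0+\pi e_a)$ and $\zeta_a=F\alpha^a$. In the $X$ eigenbasis, which is real, the coefficients of $\alpha^a$ have the form
$$c^a_\sigma\exp\Big(-\tfrac{\mathrm i}2\sum_j\sigma_j\theta^0_{Lj}\Big),\qquad\sigma\in\{\pm1\}^m,$$
where $c_\sigma^a$ does not depend on the last layer of $\theta^0$. Averaging over that layer and using Proposition 2(a),
$$\mathbb E|(\alpha^a)^T\alpha^b|^2=\mathbb E\sum_\sigma|c^a_\sigma c^b_\sigma|^2\le2^{L-\lfloor m/2\rfloor}.\tag{6}$$
The same bound holds for $\alpha(\theta^0)^T\alpha(\theta^0)$. Since $\eta\to0$, Lindeberg's central limit theorem shows that $z(\theta^0)$ converges in distribution to $\omega=(\omega_k)$.

   Conditionally on $\theta^0$, we have $\mathbb E\zeta_a\zeta_a^\dagger=I$ and $\mathbb E\zeta_a\zeta_a^T=((\alpha^a)^T\alpha^a)I$. Expanding fourth moments bounds the covariance between corresponding entries for positions $a$ and $b$ by
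$$O\big(|(\alpha^a)^\dagger\alpha^b|^2+|(\alpha^a)^T\alpha^b|^2+\eta^2\big).$$
By Lemma 5(b), the first term vanishes unless $a$ and $b$ are near. Together with (6) and Chebyshev's inequality, this gives, in probability,
$$\frac1p\sum_a\zeta_a\zeta_a^\dagger\to I,\qquad\frac1p\sum_a\zeta_a\zeta_a^T\to0.\tag{7}$$

4. **Following the iteration.** By (7), the Jacobian of $z$ at $\theta^0$ has norm $O_P(\sqrt p)$. By (5), it changes by $o_P(\sqrt p)$ within distance $O_P(p^{-1/2})$ of $\theta^0$.

   Suppose that $\theta^t$ lies within such a distance. Then $z_t=z(\theta^t)=O_P(1)$. By Step 1, the next step also has length $O_P(p^{-1/2})$. Therefore
$$z_{t+1}-z_t=\frac{2h}p\sum_a\zeta_a\operatorname{Re}(\zeta_a^\dagger\Lambda z_t)+o_P(1)=h\Lambda z_t+o_P(1),$$
where the second equality uses (7). By induction, $z_t=(I+h\Lambda)^tz_0+o_P(1)$ for every fixed $t$. Lemma 6 now gives the limit law of the score.

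For the last assertion, take $h=1/\lambda_1$ and divide the limit by $2^t\lambda_1$. Its $f_1$-coefficient is $\omega_1$, and $|\omega_1|^2\ge\varepsilon/3$ with probability at least $1-\varepsilon/3$. The remaining part has expected squared norm at most $\nu^2(1-\Delta/2)^{2t}$.

By Markov's inequality, the norm of the remaining part is at most $3\nu(1-\Delta/2)^t|\omega_1|/\varepsilon$ with probability at least $1-2\varepsilon/3$. For the stated $t$ this is below $\varepsilon|\omega_1|/2$. Since $\|u_\alpha\|\ge|\langle f_1,\tilde s_\alpha\rangle|$, the bound on the angle follows. ∎
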